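# Payoff Allocation Robust to Partial Replication in Submodular Cooperative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** A seller in a data market can act under several identities. Han, Wooldridge, Rogers, Ohrimenko and Tschiatschek characterised the semivalues under which this is unprofitable in submodular games, provided that every identity holds an exact copy of the seller's resource. They left partial redundancy open. We give a necessary and sufficient condition that covers arbitrarily overlapping identities and every gain factor, and that contains their theorem as a special case. The condition shows that the worst-case gain factor of the Banzhaf value is exactly 2, and that leave-one-out is the only consistent semivalue robust to all such manipulations. We then determine how far from leave-one-out a robust semivalue can be when its weights depend freely on the number of players $n$. The coalitions it evaluates can omit $(1.96\ldots+o(1))\sqrt{n\ln n}$ players on average, and no more. A single semivalue attains both this mean and the optimal tail exponent.

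**Impact Statement.** Guarantees against exact copying do not protect a market from sellers who divide or encode their data. This paper gives an exact test for the stronger guarantee, provides payment rules that pass it, and quantifies its cost to honest sellers whose data overlap.

## I. Introduction

Payments for training data are often computed by semivalues, which average a seller's marginal contributions to coalitions of other sellers. Data have diminishing returns and identities are cheap, so a seller may try to be paid several times for one resource.

Han et al. [1] studied this problem when each false identity holds the whole resource. Their main theorem states that a semivalue is replication robust in submodular games if and only if replication never increases a prefix sum of its importance weights. The Banzhaf value, leave-one-out and their Robust Shapley value pass this test, and the Shapley value fails it. A seller can, however, give its identities different but overlapping pieces of the resource. This case is listed as future work in [1].

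In this paper, we treat every such manipulation that keeps the game monotone and submodular. A manipulation has *rank at most $r$* if any $r$ identities recover the resource, so exact replication is the case $r=1$. There are three results.

1. **An exact condition.** For every rank and every gain factor, robustness is equivalent to a family of linear inequalities indexed by staircases (Theorem IV-C.1).
2. **Its solution for consistent semivalues.** Such a value is robust at rank $r$ exactly when its mixing measure is supported on $[(r+1)^{-1/r},1]$. We also find its worst-case gain (Theorem IV-D.1).
3. **The optimal robust semivalue.** Among all semivalues robust at every rank, we determine the largest weight that can be placed on coalitions omitting at least $j$ players. The exponent has a sharp constant throughout the range $\sqrt n\le j=o(n)$ (Theorem V-A.1).

The paper is organised as follows. Section II fixes notation and Section III defines the manipulation. Section IV proves the first two results and Section V proves the third. Section VI applies them to data markets, and Section VII discusses related work.

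## II. Background

**Cooperative Games.** A game $(N,v)$ has $n=|N|$ players and a characteristic function $v:2^N\to\mathbb R$ with $v(\emptyset)=0$. Write $MC_i(C)=v(C\cup\{i\})-v(C)$ for $i\notin C$. All games below are *monotone submodular*, that is, $MC_i(C)\ge MC_i(C')\ge0$ whenever $C\subseteq C'\subseteq N\setminus\{i\}$.

**Solution Concepts.** Given weights $w_{c,n}\ge 0$ for all $0\le c<n$, let
$$\varphi_i(N,v)=\sum_{C\subseteq N\setminus\{i\}}w_{|C|,n}MC_i(C)=\sum_{c=0}^{n-1}\alpha_c z_i(c).$$
Following [1], $z_i(c)$ is the average of $MC_i(C)$ over coalitions of size $c$, and $\alpha_c=\binom{n-1}{c}w_{c,n}$ is an *importance weight*.

The rule is a *semivalue* if $\sum_c\alpha_c=1$ for every $n$, and a *sub-semivalue* if $\sum_c\alpha_c\le1$ for every $n$. No relation between different values of $n$ is assumed. The Robust Shapley value of [1] is a sub-semivalue with $\alpha_c=1/n$ for $c\ge\lfloor (n-1)/2\rfloor$.

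A semivalue is *consistent* if there is one probability measure $\mu$ on $[0,1]$ such that
$$w_{c,n}=\int p^c(1-p)^{n-1-c}\,d\mu(p)\qquad\text{for all }c,n.$$
This is the class of Dubey, Neyman and Weber [2]. The uniform measure gives the Shapley value, and Beta distributions give the Beta Shapley values [3]. A point mass at $p$ gives the *$p$-binomial* value. The Banzhaf value has $p=1/2$, and leave-one-out (LOO) has $p=1$.

**Binomial Tails.** Let $I(\theta)=1-\theta+\theta\ln\theta$. For a binomial variable $Y$ with mean $\lambda$, the Chernoff bounds are $\Pr(Y\le\theta\lambda)\le e^{-\lambda I(\theta)}$ for $0<\theta\le1$, and $\Pr(Y\ge\theta\lambda)\le e^{-\lambda I(\theta)}$ for $\theta\ge1$.

## III. Submodular Games and Partial Replication

### A. Motivating Example: A Parity Bit

**Example 1.** Let the value of a coalition be the entropy of its data. A sole seller holding two independent uniform bits $x,y$ has Banzhaf value 2. Suppose it submits $x$, $y$ and $x\oplus y$ under three identities. Each identity contributes one bit unless both of the others are present, so each receives $3/4$. The total is $9/4$, although exact copying never increases the Banzhaf payoff. The three submissions are pairwise independent.

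### B. Partial Replication Manipulation

**Definition III-B.1 (Partial Replication).** Player $i$ is replaced by a set $R$ of $k+1$ identities, where $k\ge0$. The induced game $v^R$ on $N^R=(N\setminus\{i\})\cup R$ may be any monotone submodular game such that, for all $C\subseteq N\setminus\{i\}$,
$$v^R(C)=v(C),\qquad v^R(C\cup R)=v(C\cup\{i\}).$$
The manipulation has *rank at most $r$* if $v^R(C\cup A)=v(C\cup\{i\})$ for all such $C$ and all $A\subseteq R$ with $|A|\ge r$. We allow $r=\infty$, which imposes no restriction. The total payoff is $\varphi_i^{\rm tot}=\sum_{\iota\in R}\varphi_\iota(N^R,v^R)$.

The identities need not be interchangeable, and their overlap may depend on which other players are present.

**Definition III-B.2 (Robustness).** The *gain factor* $\Gamma_r(\varphi)$ is the least $\Gamma\ge0$ such that $\varphi_i^{\rm tot}\le\Gamma\varphi_i(N,v)$ for all games and all manipulations of rank at most $r$. It is $\infty$ if no such $\Gamma$ exists. The rule is *$r$-robust* if $\Gamma_r(\varphi)\le1$, and *fully robust* if $\Gamma_\infty(\varphi)\le1$.

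## IV. Robustness of General Semivalues

We extend the averaging argument of [1] from one index to two, and then realise each extreme case by an explicit game.

### A. Average Marginal Contributions vs. Coalition Sizes

For $0\le a\le k$ and $0\le c<n$, let $z(a,c)$ be the average marginal contribution, in $v^R$, of an identity to a coalition consisting of $a$ other identities and $c$ honest players.

**Lemma IV-A.1.** *The array $z(a,c)$ is nonnegative and nonincreasing in each argument, and $\sum_{a=0}^k z(a,c)=z_i(c)$. If the rank is at most $r$, then $z(a,c)=0$ for $a\ge r$.*

*Proof.* Order $R$ uniformly at random as $\iota_1,\dots,\iota_{k+1}$, and order the honest players uniformly and independently. Let $A_a$ and $C_c$ be the initial segments of sizes $a$ and $c$. Then
$$z(a,c)=\mathbb E\,MC_{\iota_{k+1}}(A_a\cup C_c)=\mathbb E\,MC_{\iota_{a+1}}(A_a\cup C_c).$$
The first expression is nonnegative and, by submodularity, nonincreasing in $a$ and $c$. The sum of the second over $a$ telescopes to $\mathbb E[v^R(R\cup C_c)-v^R(C_c)]=z_i(c)$. The last claim follows from the definition of rank. ∎

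### B. Payoff Changes under Partial Replication

Grouping coalitions by $(a,c)$ and applying Lemma IV-A.1 gives
$$\varphi_i^{\rm tot}=\sum_{a,c}\alpha^k_{a,c}\,z(a,c),\qquad \varphi_i(N,v)=\sum_{a,c}\alpha_c\,z(a,c),\tag{1}$$
where
$$\alpha^k_{a,c}=(k+1)\binom ka\binom{n-1}c\,w_{a+c,\,n+k}.$$
The weights $\alpha^k_{0,c}$ are the importance weights after replication defined in [1].

### C. Partial Replication Robustness Condition

**Theorem IV-C.1 (Staircase Condition).** *Fix a sub-semivalue, together with $n,k,r$ and $\Gamma\ge0$. The inequality $\varphi_i^{\rm tot}\le\Gamma\varphi_i(N,v)$ holds for every $n$-player game and every manipulation with $k+1$ identities and rank at most $r$ if and only if*
$$\sum_{c=0}^{n-1}\ \sum_{a<h_c}\alpha^k_{a,c}\ \le\ \Gamma\sum_{c=0}^{n-1}h_c\alpha_c\tag{2}$$
*for every staircase, meaning every integer sequence $\min(r,k+1)\ge h_0\ge\dots\ge h_{n-1}\ge0$.*

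*Proof.* **Sufficiency.** By Lemma IV-A.1, for each $t\ge0$ the set $\{(a,c):z(a,c)>t\}$ equals $\{(a,c):a<h_c\}$ for some staircase. Integrate (2) over $t$ and use (1).

**Necessity.** Given a staircase, define
$$v(S)=\sum_{c<|S|}h_c,\qquad g(a,c)=\sum_{c'<c}h_{c'}+\min(a,h_c).$$
Put $v^R(A\cup C)=g(|A|,|C|)$ for $A\subseteq R$ and $C\subseteq N\setminus\{i\}$. The game $v$ is monotone submodular because $h$ is nonnegative and nonincreasing. The first differences of $g$ are
$$g(a+1,c)-g(a,c)=\mathbf 1[a<h_c],$$
$$g(a,c+1)-g(a,c)=\max(h_c-a,0)+\min(a,h_{c+1}).$$
Both are nonnegative and nonincreasing in $c$, and the first is nonincreasing in $a$. The second is also nonincreasing in $a$, since this concerns the same mixed difference as the monotonicity of the first in $c$. Hence $v^R$ is monotone submodular.

We have $g(0,|C|)=v(C)$, and $g(a,|C|)=v(C\cup\{i\})$ for $a\ge h_0$. So $v^R$ is a partial replication of rank at most $r$. It has $z(a,c)=\mathbf 1[a<h_c]$, and (1) turns the assumed inequality into (2). ∎

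For $r=1$, a staircase is a string of ones followed by zeros. With $\Gamma=1$, condition (2) then says that $\sum_{c\le b}\alpha^k_{0,c}\le\sum_{c\le b}\alpha_c$ for all $b$. This is the Replication Robustness Condition of [1].

### D. Robustness of Common Solution Concepts

For $1\le h\le k+1$, define
$$\beta_{k,h}(p)=\frac{k+1}{h}\Pr(\mathrm{Bin}(k,p)<h),\qquad p_h=(h+1)^{-1/h}.$$
The sequence $p_h$ increases from $p_1=1/2$ towards 1.

**Theorem IV-D.1.** *Let $\varphi$ be a consistent semivalue, and let $p_*$ be the least point of the support of $\mu$.*

1. *$\Gamma_r(\varphi)=\sup\{\beta_{k,h}(p_*):k\ge0,\ 1\le h\le\min(r,k+1)\}$.*
2. *For finite $r$, $\varphi$ is $r$-robust if and only if $p_*\ge(r+1)^{-1/r}$.*
3. *$\Gamma_\infty(\varphi)=1/p_*$, where $1/0=\infty$.*

*Proof.* (1) For the $p$-binomial value, $\alpha^k_{a,c}=(k+1)\Pr(\mathrm{Bin}(k,p)=a)\,\alpha_c$. The left side of (2) is therefore
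$$\sum_{c:\,h_c>0}\beta_{k,h_c}(p)\,h_c\alpha_c.\tag{3}$$
Each $\beta_{k,h}$ is nonincreasing in $p$, so integrating against $\mu$ gives the upper bound.

If $p_*=1$, the supremum is 1 and is attained by the trivial manipulation $k=0$. If $p_*<1$, the staircase $(h,0,\dots,0)$ gives
$$\Gamma_r(\varphi)\ge\frac{\int\beta_{k,h}(p)(1-p)^{n-1}d\mu(p)}{\int(1-p)^{n-1}d\mu(p)}.$$
As $n\to\infty$, the normalised measure $(1-p)^{n-1}d\mu(p)$ concentrates at $p_*$. The ratio thus tends to $\beta_{k,h}(p_*)$.

(2) We have $\beta_{h-1,h}=1$ and $\beta_{h,h}(p)=(h+1)(1-p^h)/h$. The latter is at most 1 exactly when $p\ge p_h$, which proves necessity. For $0<p<1$ and $k\ge h-1$,
$$\frac{\beta_{k+1,h}(p)}{\beta_{k,h}(p)}=\frac{k+2}{k+1}\left(1-p\,\frac{\Pr(\mathrm{Bin}(k,p)=h-1)}{\Pr(\mathrm{Bin}(k,p)\le h-1)}\right).$$
This ratio is nonincreasing in $k$, because $\binom ka/\binom k{h-1}$ is nonincreasing in $k$ for each $a\le h-1$. If $p\ge p_h$, the ratio is at most 1 at $k=h-1$, and hence $\beta_{k,h}(p)\le1$ for all $k$. The case $p=1$ is immediate. Sufficiency follows, since $p_r\ge p_h$ for $h\le r$.

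(3) For $p>0$,
$$(k+1)p\Pr(\mathrm{Bin}(k,p)<h)=\sum_{a=1}^{h}a\Pr(\mathrm{Bin}(k+1,p)=a)\le h.$$
Thus $\beta_{k,h}(p)\le1/p$. Conversely, for $0\le p<p'<1$, take $h=\lceil p'(k+1)\rceil$. The law of large numbers gives $\beta_{k,h}(p)\to1/p'$ as $k\to\infty$. Now let $p'\downarrow p$. The case $p=1$ was treated in (1). ∎

The Banzhaf value is therefore not 2-robust, and it has $\Gamma_\infty=2$. The Shapley and Beta Shapley values have $\Gamma_1=\infty$. LOO is the only fully robust consistent semivalue. Other fully robust rules exist once consistency is dropped.

**Corollary IV-D.2.** *The semivalue that uses the $n^{-1/(n-1)}$-binomial value in games with $n\ge2$ players is fully robust.*

*Proof.* Let $k\ge1$. The induced game uses $p'=p_{n+k-1}\ge p_k$, so $\beta_{k,h}(p')\le1$ for every $h\le k+1$. By (3) and Theorem IV-C.1, $\varphi_i^{\rm tot}$ is at most the $p'$-binomial value of $i$ in the original game. For $n=1$ this equals $\varphi_i(N,v)$. For $n\ge2$ it is at most $\varphi_i(N,v)$, because $p'\ge p_{n-1}$ and $z_i$ is nonincreasing. ∎

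## V. Optimal Fully Robust Semivalues

### A. How Many Players Can Be Left Out?

Let $X_n$ be the number of other players omitted from the evaluated coalition, so that $\Pr(X_n=j)=\alpha_{n-1-j}$. For a sub-semivalue this is a sub-probability distribution.

Since $z_i$ is nonnegative and nonincreasing, every payoff is a nonnegative combination of the tails $\Pr(X_n\ge j)$. Larger tails therefore mean weakly larger payoffs in every game. LOO has $X_n=0$, and the rule of Corollary IV-D.2 has $\mathbb EX_n\sim\ln n$. The optimum is governed by the constant
$$\gamma=\max_{0<\theta\le1}\theta I(\theta)=0.1018\ldots,$$
whose maximiser $\theta_*=0.2846\ldots$ solves $1-\theta+2\theta\ln\theta=0$.

**Theorem V-A.1 (Optimal Tails).** *For an integer sequence $j=j_n$ with $\sqrt n\le j=o(n)$, put $\xi_n=j^2/(n\ln(n/j))$.*

*(a) Every fully robust sub-semivalue satisfies*
$$\Pr(X_n\ge j)\le\exp\big(-(\gamma-o(1))\xi_n\big),$$
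*where the $o(1)$ term does not depend on the rule.*

*(b) There is one fully robust semivalue $\varphi^*$, with all weights positive, that satisfies*
$$\Pr(X_n\ge j)=\exp\big(-(\gamma+o(1))\xi_n\big)$$
*for every such sequence.*

The two parts are proved in Sections V-B and V-C. Both use the facts that $\xi_n\ge2/\ln n$ and $\xi_n=o(j)$.

**Corollary V-A.2.** *Let $x>0$. Every fully robust sub-semivalue satisfies*
$$\Pr\big(X_n\ge x\sqrt{n\ln n}\big)\le e^{-2\gamma x^2}+o(1),\qquad \mathbb EX_n\le\Big(\sqrt{\tfrac{\pi}{8\gamma}}+o(1)\Big)\sqrt{n\ln n}.$$
*The semivalue $\varphi^*$ attains both bounds. Here $\sqrt{\pi/(8\gamma)}=1.96\ldots$.*

*Proof.* For $j=\lceil x\sqrt{n\ln n}\rceil$ we have $\xi_n\to2x^2$, which gives the statements about tails.

Write $\mathbb EX_n=\sum_{j\ge1}\Pr(X_n\ge j)$. Since part (a) holds along every admissible sequence, for large $n$ the summand is at most $\exp(-\gamma j^2/(2n\ln n))$ throughout $\sqrt n\le j\le n^{2/3}$. Smaller $j$ contribute at most $\sqrt n$. Larger $j$ contribute $o(1)$, by monotonicity of the tail. Dominated convergence and $\int_0^\infty e^{-2\gamma x^2}dx=\sqrt{\pi/(8\gamma)}$ complete the proof. ∎

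### B. Upper Bound by Repeated Manipulation

For a subset $D$ of an $m$-element set, let $P_m(D)=w_{m-|D|,\,m+1}$. This is the weight of omitting exactly $D$ when there are $m$ other players.

**Lemma V-B.1.** *Let a sub-semivalue be $r$-robust, and let $1\le l\le k$ satisfy $k+1-l\le r$. For disjoint $k$-element subsets $B_1,\dots,B_t$ of the $m$ other players,*
$$P_m\big(|D\cap B_u|\ge l\text{ for all }u\le t\big)\le\Big(1-\frac l{k+1}\Big)^t.$$

*Proof.* We use induction on $t$. The case $t=0$ holds because the total weight is at most 1.

Let $M$ be the complement of $B_t$, and let $0\le y\le m-k$. Apply (2) with $n=m-k+1$ and $\Gamma=1$ to the staircase $h_c=(k+1-l)\mathbf 1[c\le m-k-y]$. Here $B_t$ plays the role of the other identities. Dividing by $k+1$ gives
$$P_m\big(|D\cap B_t|\ge l,\ |D\cap M|\ge y\big)\le\Big(1-\frac l{k+1}\Big)P_{m-k}(|D|\ge y).$$
Let $f(y)$ be the probability that a uniform $y$-subset of $M$ meets each of $B_1,\dots,B_{t-1}$ in at least $l$ points, and set $f(-1)=0$. Multiply the last inequality by $f(y)-f(y-1)\ge0$ and sum over $y$. Both measures are invariant under permutations of $M$. So the weight of the event for $t$ blocks under $P_m$ is at most $1-l/(k+1)$ times that of the event for $t-1$ blocks under $P_{m-k}$. ∎

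Let $f_t(j)$ be the probability that a uniform $j$-subset of the $m=n-1$ other players meets all $t$ blocks in at least $l$ points. It is nondecreasing in $j$, so the lemma gives
$$f_t(j)\Pr(X_n\ge j)\le\Big(1-\frac l{k+1}\Big)^t.\tag{4}$$

*Proof of Theorem V-A.1(a).* Fix $\eta\in(0,1)$ and put
$$s=\frac{(1-\eta)j}{m},\quad L=\ln\frac1s,\quad k=\Big\lceil\frac{(1+\eta)L}{sI(\theta_*)}\Big\rceil,\quad l=\lceil\theta_*ks\rceil,\quad t=\Big\lfloor\frac mk\Big\rfloor.$$
Then $s\to0$, $m/k\to\infty$ and $ms^2/L\sim(1-\eta)^2\xi_n$.

Choose each of the $m$ players independently with probability $s$. A given block receives fewer than $l$ points with probability at most $e^{-ksI(\theta_*)}\le s^{1+\eta}$. The chosen set has more than $j$ points with probability at most $e^{-\delta j}$, where $\delta>0$ depends only on $\eta$. Conditioning on its size gives
$$f_t(j)\ge(1-s^{1+\eta})^t-e^{-\delta j}=e^{-o(\xi_n)}.$$
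The last step uses $ts^{1+\eta}=O(s^\eta\xi_n)$, $\xi_n=o(j)$ and $e^{-\delta j/2}=o(1/\ln n)$. On the other hand,
$$\frac{tl}{k+1}\ge(1-o(1))\frac{\theta_*I(\theta_*)\,ms^2}{(1+\eta)L}=\Big(\frac{(1-\eta)^2}{1+\eta}\,\gamma-o(1)\Big)\xi_n.$$
Substitute both estimates into (4) and let $\eta\downarrow0$. ∎

The same lemma gives the sharp limit for each finite rank, without assuming consistency.

**Corollary V-B.2.** *Let $r$ be finite. Every $r$-robust sub-semivalue satisfies $\Pr(X_n\ge qn)\to0$ for each $q>1-(r+1)^{-1/r}$. This threshold cannot be lowered.*

*Proof.* We may assume $q<1$. In (4), take $k=r$, $l=1$ and $t$ fixed. As $n\to\infty$, we have $f_t(\lceil qn\rceil)\to(1-(1-q)^r)^t$. Since $1-(1-q)^r>r/(r+1)$, letting $t\to\infty$ proves the claim. The $p_r$-binomial value is $r$-robust and has $X_n/n\to1-p_r$ in probability. ∎

For $r=2$ the threshold is $0.422\ldots$. The Robust Shapley value has $\Pr(X_n\ge0.45n)\ge0.05-o(1)$, so it is not 2-robust.

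### C. An Optimal Robust Payoff Allocation

Let $\sigma\le1/16$ be a sufficiently small positive absolute constant, fixed in Appendix B. For $0<s<\sigma$, write $L(s)=\ln(1/s)$ and define
$$\rho(s)=\frac{\gamma s^2}{L(s)-\sqrt{L(s)}},\qquad H_m(s)=m\rho(s)+\min\{32ms^2,\ L(s)^{-2}\}.$$
Set $H_m(0)=0$, and $H_m(s)=\infty$ for $s\ge\sigma$. The function $H_m(s)$ is nondecreasing in $m$ and $s$, and right-continuous in $s$. So there is a random variable $Q_m\in(0,\sigma]$ with $\Pr(Q_m>s)=e^{-H_m(s)}$.

**Definition V-C.1.** When there are $m$ other players, the semivalue $\varphi^*$ draws $Q_m$ and then omits each of them independently with probability $Q_m$. Equivalently,
$$w_{c,m+1}=\mathbb E\big[(1-Q_m)^cQ_m^{m-c}\big]>0.$$

Two lemmas establish robustness. The first reduces staircases to rectangles for rules of this form. The second verifies the rectangle inequalities.

**Lemma V-C.2.** *Let $Q,Q'$ take values in $(0,1)$, and let $\Lambda$ have distribution $\mathrm{Bin}(k,Q')$ given $Q'$. Suppose that*
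$$\Pr(\Lambda\ge l,\ Q'>s)\le\Big(1-\frac l{k+1}\Big)\Pr(Q>s)\tag{5}$$
*for all $l\in\{0,\dots,k\}$ and $s\in[0,1]$. Then all continuous nondecreasing functions $0\le y_0\le\dots\le y_k$ on $[0,1]$ satisfy*
$$(k+1)\,\mathbb E\,y_\Lambda(Q')\le\sum_{l=0}^k\mathbb E\,y_l(Q).$$

*Proof.* See Appendix A. ∎

**Lemma V-C.3.** *For all $m\ge0$ and $k\ge1$, inequality (5) holds with $Q=Q_m$ and $Q'=Q_{m+k}$.*

*Proof.* See Appendix B. ∎

*Proof of Theorem V-A.1(b).* Consider any manipulation with $k\ge1$, and let $m=n-1$. Define $y_l(q)=\mathbb E\,z(k-l,\mathrm{Bin}(m,1-q))$. By Lemma IV-A.1, these polynomials are nonnegative and nondecreasing in both $l$ and $q$. Equation (1) becomes
$$\varphi_i^{\rm tot}=(k+1)\,\mathbb E\,y_\Lambda(Q_{m+k}),\qquad\varphi^*_i(N,v)=\sum_{l=0}^k\mathbb E\,y_l(Q_m).$$
The two lemmas therefore show that $\varphi^*$ is fully robust.

For the tail, fix $\eta>0$ and put $s=(1+\eta)j/m$, which is below $\sigma$ for large $n$. Then
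$$\Pr(X_n\ge j)\ge e^{-H_m(s)}\Pr(\mathrm{Bin}(m,s)\ge j).$$
By the Chernoff bound, the second factor is $1-e^{-\Omega(j)}=e^{-o(\xi_n)}$. Since $j^2\ge n$ and $L(s)\sim\ln(n/j)\to\infty$, we have $L(s)^{-2}=o(\xi_n)$. Hence $H_m(s)=((1+\eta)^2\gamma+o(1))\xi_n$. Letting $\eta\downarrow0$ gives the lower bound, and part (a) gives the matching upper bound. ∎

## VI. Case Study: ML Data Markets

### A. Manipulation by Erasure Coding

The extreme games of Theorem IV-C.1 occur in markets that value data by entropy. They can be built from Shamir's secret sharing [4] and Reed–Solomon codes [5].

Fix a staircase and a finite field with more than $n+k$ elements. Seller $i$ holds independent uniform symbols $x_1,\dots,x_{h_0}$. Each $x_t$ is the constant term of an independent uniform polynomial of degree less than $\tau_t=|\{c:h_c\ge t\}|$. Every honest seller holds the values of these polynomials at its own nonzero point.

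Measured in symbols, any $c$ honest sellers have entropy $\sum_t\min(c,\tau_t)=\sum_{c'<c}h_{c'}$. They determine $x_t$ for $t>h_c$, while $x_1,\dots,x_{h_c}$ remain independent and uniform given their data.

Seller $i$ now gives its identities the values of $\sum_tx_tu^{t-1}$ at $k+1$ distinct points $u$. By the Vandermonde determinant, any $a$ identities add entropy $\min(a,h_c)$. The induced game is exactly $g(a,c)$. All our negative results therefore hold even for entropy markets and linear encodings.

### B. The Cost of Robustness

A fully robust rule never pays more than $v(N)$ in total, because every game is a partial replication of a one-player game. Corollary V-A.2 determines how much it can pay in two simple markets.

**Redundant sellers.** Let $v(S)=\min(|S|,n-j)/(n-j)$, so that any $n-j$ sellers supply the full value 1. The total payment is $\frac n{n-j}\Pr(X_n\ge j)$. If $j\sim x\sqrt{n\ln n}$, then LOO pays nothing, while $\varphi^*$ pays $e^{-2\gamma x^2}+o(1)$. No fully robust sub-semivalue pays asymptotically more.

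**An honest duplicate.** Suppose that an additive component of value 1 is held by exactly two sellers. Each receives $\mathbb EX_n/(n-1)$ for it. Robustness to exact replication permits a payment of $1/2$, as the Banzhaf value shows. Under full robustness, the optimal payment is $(1.96\ldots+o(1))\sqrt{(\ln n)/n}$.

## VII. Related Work

The closest work is Han et al. [1]. The representation by importance weights, the monotonicity of $z_i(c)$ and the case $r=\Gamma=1$ of Theorem IV-C.1 are theirs. Earlier replication-robust markets were designed by Agarwal et al. [6] and Ohrimenko et al. [7].

Arbitrary splitting of a player is a classical manipulation, and Definition III-B.1 restricts it to submodular games. Lehrer [8] used neutrality under the amalgamation of two players to axiomatise the Banzhaf value. Knudsen and Østerdal [9] studied splitting-proof allocation, in particular core rules for balanced and convex games. Mazorra and Della Penna [10] defined general Sybil-proofness and characterised the Banzhaf value through optimality on unanimity games. The full robustness of LOO is essentially the known argument for false-name-proofness of VCG under a submodular surplus [11].

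More recently, Lee et al. [12] defended group valuation against the repartitioning of a fixed set of data points. Burnat and Davidson [13] computed the gain of a general semivalue under splitting in unanimity games, and obtained false-name-proofness when outside evidence groups the manipulated submissions. Those defences use information beyond the game on the reported identities. The rules here use that game alone.

## VIII. Conclusions

We extended the replication robustness condition to all partial replications, solved it for consistent semivalues, and found the asymptotically optimal fully robust semivalue. The results concern weighted sums of marginal contributions, and nonlinear rules remain open. So does the exact tail exponent when $j$ is proportional to $n$. The rule $\varphi^*$ is robust for every $n$, but our constant $\sigma$ is very small, so its advantage is asymptotic. Corollary IV-D.2 gives a simple alternative for markets of moderate size.

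## Appendix A. Proof for Lemma V-C.2

For $t\ge0$, the set $\{q\in(0,1):y_l(q)>t\}$ is an interval $(s_l,1)$, where $1\ge s_0\ge\dots\ge s_k\ge0$. By integration over $t$, it suffices to show that
$$\sum_{l=0}^k\Pr(\Lambda=l,\ Q'>s_l)\le\frac1{k+1}\sum_{l=0}^k\Pr(Q>s_l).\tag{6}$$
The indices with $\Pr(Q'>s_l)=0$ form an initial segment and contribute nothing on the left, so we discard them. All denominators below are then positive.

Let $F(l,s)=\Pr(\Lambda\ge l,Q'>s)$ and $b_l(q)=\Pr(\mathrm{Bin}(k,q)\ge l)$. We first record a standard consequence of the monotone likelihood ratio of the binomial family. The ratio
$$\frac{b_{l+1}(q)}{b_l(q)}=1-\Bigg(\sum_{a=l}^k\frac{\binom ka}{\binom kl}\Big(\frac q{1-q}\Big)^{a-l}\Bigg)^{-1}$$
is nondecreasing in $q$. The quotient $F(l+1,s)/F(l,s)$ is its average over $q>s$, with respect to the law of $Q'$ weighted by $b_l$. Hence this quotient is nondecreasing in $s$.

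Put
$$\kappa_l=\frac{F(l+1,s_l)}{F(l,s_l)},\qquad e_l=\frac{\Pr(\Lambda=l,\ Q'>s_l)}{\Pr(Q>s_l)}.$$
Let $u\le l$ be retained indices. Since $s_l\le s_a$ for $u\le a<l$, the monotonicity just proved gives $F(l,s_l)\le F(u,s_l)\,\kappa_u\cdots\kappa_{l-1}$. By (5),
$$e_l\le\Big(1-\frac u{k+1}\Big)\kappa_u\cdots\kappa_{l-1}(1-\kappa_l).$$
The sum over $l\ge u$ telescopes, so $\sum_{l\ge u}e_l\le(k+1-u)/(k+1)$. Thus every tail sum of the sequence $e_l-1/(k+1)$ is nonpositive. The numbers $\Pr(Q>s_l)$ are nonnegative and nondecreasing in $l$, so summation by parts gives (6). ∎

## Appendix B. Proof for Lemma V-C.3

Below, "for small $\sigma$" refers to one of finitely many inequalities in a single variable, each valid for all sufficiently small positive values of that variable. None involves $m$, $k$ or $l$, so one choice of $\sigma$ satisfies them all. The numbers $c_1,c_2,c_3$ are positive absolute constants.

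**Reformulation.** Inequality (5) is immediate if $l=0$ or $s\ge\sigma$. Assume $1\le l\le k$ and $0\le s<\sigma$, and write $M=m+k$ and $x=l/(k+1)$. Define a random variable $Z\in[0,\sigma]$ by
$$\Pr(Z>q)=e^{-\Delta(q)},\qquad\Delta(q)=H_M(\max(q,s))-H_m(s),\qquad q\ge0.$$
On $(s,\sigma]$, its law is that of $Q_M$ divided by $\Pr(Q_m>s)$. Its remaining mass is at 0. Therefore (5) is equivalent to
$$\Pi:=\Pr(\mathrm{Bin}(k,Z)<l)\ge x.\tag{7}$$

**Reduction to small $x$.** If $l\ge k/2$, a union bound gives
$$1-\Pi\le2^k\sigma^{k/2}\le2^{-k}\le\frac1{k+1}\le1-x.$$
So assume $l<k/2$, which implies $x<1/2$. Markov's inequality gives $\Pr(\mathrm{Bin}(k,q)<l)\ge1/2$ for $q\le x/2$. Hence $\Pi\ge\frac12\Pr(Z\le x/2)$, which proves (7) if $x\ge2\sigma$.

Now let $x<2\sigma$. Then $1-e^{-4x}\ge2x$, so a sufficient condition for (7) is
$$\Delta(x/2)\ge4x.\tag{8}$$

**Case 1: $s=0$, or $64Ms^2\le L(s)^{-2}$.** Let $q=\max(x/2,s)\in(0,\sigma)$. The quantity $32ms^2$ is at most $32mq^2$ and at most $L(q)^{-2}/2$. Since $\rho$ is increasing,
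$$\Delta(x/2)\ge\min\{32Mq^2,L(q)^{-2}\}-32ms^2\ge\min\{32kq^2,\tfrac12L(q)^{-2}\}.$$
As $kx\ge1/2$, we have $32kq^2\ge8kx^2\ge4x$. For small $\sigma$, we also have $L(q)^{-2}/2\ge8q\ge4x$. This proves (8).

In the remaining cases $s>0$ and $64Ms^2>L^{-2}$, where $L=L(s)$. Consequently $M\rho(s)\ge\gamma/(64L^3)$. Since $\rho(q)/q^2$ is increasing and $\Delta(q)\ge M(\rho(q)-\rho(s))$ for $s\le q<\sigma$, we obtain
$$\Delta(q)\ge\frac{\gamma}{64L^3}\Big(\frac{q^2}{s^2}-1\Big)\qquad(q\ge s).\tag{9}$$
For $q\ge\sigma$, this holds because $\Delta(q)=\infty$.

**Case 2: Case 1 fails and $x\ge4s$.** Take $q=x/2\ge2s$ in (9). For small $\sigma$,
$$\Delta(q)\ge\frac{\gamma q}{64sL^3}\ge8q=4x,$$
which is (8).

**Case 3: Case 1 fails and $x<4s$.** We prove (7) directly. First, $\Pi\ge\Pr(Z=0)\ge1-e^{-k\rho(s)}$. We may therefore assume that
$$k\rho(s)<-\ln(1-x)\le\frac x{1-4s}.$$
Put $\lambda=ks$. For small $\sigma$, the last inequality implies $\gamma\lambda<(x/s)(L-\sqrt L+1)$. Using $x/s<4$, $x/s<l/\lambda$ and $\gamma>1/10$, we obtain
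$$\lambda<40L,\qquad \frac{\gamma\lambda^2}{l}<L-\sqrt L+1.\tag{10}$$

Let $s'=(1+1/L)s$. By (9), $\Delta(s')\ge\gamma/(32L^4)$, and so
$$\Pi\ge\Pr(Z\le s')\Pr(\mathrm{Bin}(k,s')<l)\ge c_1L^{-4}\Pr(\mathrm{Bin}(k,s')<l).\tag{11}$$

Write $\psi(h)=e^{-\lambda}\lambda^h/h!$ for the Poisson probabilities. For integers $0\le h\le\lambda$, we have $\binom kh\ge(k(1-s))^h/h!$. Hence
$$\Pr(\mathrm{Bin}(k,s')=h)\ge(1-s)^\lambda\,e^\lambda(1-s')^k\,\psi(h)\ge\tfrac12e^{-80}\psi(h).\tag{12}$$
The last step holds for small $\sigma$. It uses (10), together with $(1-s)^{40L}\ge1/2$ and $-\ln(1-s')\le s(1+2/L)$.

We now choose $h<l$ in (12).

- If $l>\lambda$, take $h=\lfloor\lambda\rfloor$, which is a mode of $\psi$. At least half of the Poisson mass lies in $[0,2\lambda]$. Thus $\psi(h)\ge1/(4\lambda+2)\ge c_2/L$.
- If $l\le\lambda$, take $h=l-1$. The bound $l!\le e\sqrt l\,(l/e)^l$ gives $\psi(l-1)\ge e^{-\lambda I(l/\lambda)}/(e\lambda)$. By the definition of $\gamma$ and (10),
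$$\lambda I(l/\lambda)\le\frac{\gamma\lambda^2}{l}<L-\sqrt L+1.$$
Thus $\psi(h)\ge c_2\,s\,e^{\sqrt L}/L$.

Combining either estimate with (11) and (12), for small $\sigma$ we get
$$\Pi\ge c_3L^{-5}\min\{1,\ se^{\sqrt L}\}\ge4s>x.$$
This proves (7) in every case. ∎
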